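# Active learning for cost-sensitive classification and optimal transport: the gain is the rank of the mixed Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cost-sensitive classification when the labels are numerous, are described by $p$ features, and may be subject to quotas. With exact quotas, this is optimal transport with an unknown cost. The learner pays for each noisy evaluation of the cost $f(x;y)$ of a label $y$ on an instance $x\in[0,1]^d$. We show that the gain of active over passive learning is given by the rank $k$ of the mixed Hessian $\nabla^2_{xy}f$. For $\alpha$-smooth costs with $\alpha>2$, the minimax rates are, up to logarithms, $n^{-\alpha/(2\alpha+d+p-k)}$ for active learners and $n^{-\alpha/(2\alpha+d+p)}$ for the best non-interactive design. No margin assumption is needed, and ties are allowed. For twisted costs and a bounded instance density, the two rates become $n^{-2(\alpha-1)/(2\alpha+d)}$ and $n^{-2(\alpha-1)/(2\alpha+d+p)}$. For a generic smooth cost with $p=d$, the effective dimension is at most $d+\sqrt{2d}$. One algorithm attains all the active rates without knowing which case it faces.

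## 1 Introduction

In many applications instances are plentiful, but finding out what a decision costs on one of them requires an experiment or an expert. In *active learning* the learner chooses these experiments in the light of earlier answers. In *passive learning* they are fixed in advance. We consider *cost-sensitive classification*, where each label $y$ has an unknown expected cost $f(x;y)$ on an instance $x$, and the goal is a rule with small average cost.

Nonparametric theory has so far found only a conditional benefit from interaction. For $\alpha$-Hölder costs on $[0,1]^d$, Ndjia Njike and Siebert (2023) show that it replaces $d$ by $d-\alpha\beta$ in the rate, where $\beta$ is a margin exponent. As in standard classification (Kpotufe et al., 2022), this gain is lost once the best labels may be tied on a set of fixed positive mass. Their algorithm has a second source of savings, which is special to the cost-sensitive problem: it chooses *which costs* to request. Their analysis counts instances, so it does not measure this saving.

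The second saving matters most when there are many labels. Consider routing suspicious transactions to investigators, each described by features and each with a limited workload. The workloads couple all the decisions. A rule that respects them is a transport plan, and the cheapest label for an instance need not be the right one.

In this paper we determine the gain of active learning in this setting, with or without quotas. It is governed by the matrix $\nabla^2_{xy}f$, whose rank counts the directions in which changing the instance changes the comparison between labels. Active learning removes exactly that many dimensions from the minimax rate, even in the presence of ties.

Section 2 reviews related works and Section 3 lists our contributions. Section 4 presents the algorithm and the theorems, and Section 5 concludes. All proofs are in Appendix A.

## 2 Related works

**Active learning.** Minimax rates under smoothness and margin assumptions are due to Castro and Nowak (2008), Minsker (2012) and Locatelli et al. (2017). Kpotufe et al. (2022) showed that ties remove the gain under a strong density assumption. Our lower bound uses their device of leaving a random set of cells unperturbed. For cost-sensitive problems, Krishnamurthy et al. (2019) bound the number of requested costs through disagreement coefficients, and Ndjia Njike and Siebert (2023) treat Hölder costs. Neither work has quotas or label features.

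Bandit algorithms for continuous actions benefit from a small near-optimal set (Munos, 2014; Slivkins, 2014). There the size of that set is a parameter of the bound, and decisions at different instances are not tied by constraints. Active choice of contexts has recently been studied for finite and linear models (Shahverdikondori et al., 2026; Brunskill et al., 2026).

**Optimal transport with an unknown cost.** Hundrieser et al. (2024) and Hazard and Kitagawa (2025) analyse transport with a cost estimated from given data. Zhu and Ryzhov (2023) learn sequentially with finitely many labels and linear costs. Croissant (2026) bounds cumulative regret when the learner plays a whole plan and observes its total cost. We know of no earlier minimax rates for learning a plan from pointwise noisy queries to a smooth cost, and of no separation between active and passive learners for this problem.

**Ideas that we borrow.** Choosing the cheapest design that resolves the currently estimated gaps is a principle from pure exploration (Fiez et al., 2019). The comparison of estimated and true regrets up to a factor of two follows Agarwal et al. (2014). Refining near the current plan is the idea behind multiscale transport solvers (Mérigot, 2011; Schmitzer, 2016).

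Our two geometric lemmas are versions of known facts, proved here in the form we need. Lemma A.4 adapts the bound on the dimension of optimal plans of McCann et al. (2012) and Pass (2012), as quantified by Carlier et al. (2023). Lemma A.5 is a coercivity estimate of the kind found in Gallouët et al. (2022), Carlier et al. (2023) and Ford (2026).

## 3 Contributions

- We establish the following minimax rates, up to logarithmic factors, for $\alpha>2$ and $d\ge\max(p,2)$ (Theorems 4.8, 4.9 and 4.12). They are the same with exact quotas and with no quotas.

| Assumption | Passive | Active |
|---|---|---|
| Mixed Hessian of rank at least $k$, arbitrary marginals | $n^{-\frac{\alpha}{2\alpha+d+p}}$ | $n^{-\frac{\alpha}{2\alpha+d+p-k}}$ |
| Twisted cost, bounded instance density | $n^{-\frac{2(\alpha-1)}{2\alpha+d+p}}$ | $n^{-\frac{2(\alpha-1)}{2\alpha+d}}$ |

- We show that generic smooth costs satisfy the rank assumption with $k$ close to its largest possible value (Corollary 4.10).
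- With finitely many unstructured labels, the same algorithm attains the active rate $n^{-\alpha(\beta+1)/(2\alpha+d-\alpha\beta)}$ under arbitrary quotas, provided the margin assumption holds for the price-adjusted costs and ties are rare (Theorem 4.11).

## 4 Algorithm

We first fix the setting, then describe the algorithm, and finally state its guarantees.

### 4.1 Setting

The instance space $\mathcal X=[0,1]^d$ carries a known probability $\mu$, for example the empirical measure of an unlabelled pool. The label space is $\mathcal Y=[0,1]^p$. Norms are Euclidean for vectors and spectral for matrices.

A *quota set* $\mathcal Q$ is a nonempty, convex, weakly closed set of probabilities on $\mathcal Y$. Let $\Pi$ be the set of probabilities on $\mathcal X\times\mathcal Y$ whose first marginal is $\mu$ and whose second marginal lies in $\mathcal Q$. These are the admissible randomized classifiers. If $\mathcal Q$ consists of all probabilities on a closed set of available labels, we have ordinary cost-sensitive classification. If $\mathcal Q=\{\nu\}$, we have optimal transport. For a continuous cost $g$, write
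$$\langle g,\pi\rangle=\int g\,d\pi,\qquad v(g)=\min_{\pi\in\Pi}\langle g,\pi\rangle,\qquad \mathcal E_g(\pi)=\langle g,\pi\rangle-v(g).$$

Put $\mathcal Z=\mathcal X\times\mathcal Y$ and $D=d+p$. A query at $z\in\mathcal Z$ returns a cost in $[0,1]$ whose conditional mean, given the past, is $f(z)$. After at most $n\ge2$ queries, the learner outputs $\hat\pi\in\Pi$ and suffers the excess cost $\mathcal E_f(\hat\pi)$. A learner is *passive* if it chooses all its queries before seeing any answer. It may randomize and may use $\mu$ and $\mathcal Q$, so i.i.d. sampling is a special case.

Queries may be restricted to a closed set $S\subset\mathcal Z$ with $\pi(S)=1$ for all $\pi\in\Pi$, such as the pairs of a pool instance and an available label. Unless stated otherwise, $S=\mathcal Z$.

**Remark 4.1 (unstructured labels).** In the model of Ndjia Njike and Siebert (2023), $\mathcal Y=\{1,\dots,M\}$ and one interaction at $x$ may reveal all $M$ costs. Sections 4.2–4.4 and 4.5.2 cover this model if we take $\mathcal Z=S=\mathcal X$ and $D=d$, and impose every condition on each of the $M$ cost functions. For labels with features we set $M=1$.

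### 4.2 Our model

Fix $\alpha,L>0$ and let $\ell=\lceil\alpha\rceil-1$. The Hölder class $\mathcal H$ consists of the functions $g:\mathcal Z\to[0,1]$ whose partial derivatives of orders $1,\dots,\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $L$. Throughout, $f\in\mathcal H$ and the learner knows $\alpha$ and $L$.

A *cell* is a closed dyadic subcube $C$ of $\mathcal Z$, with side $r_C$. A *partition* $\mathcal P$ is the set of leaves obtained from $\mathcal Z$ by finitely many splits of a cell into its $2^D$ children.

Each cell that meets $S$ has at most $q=\binom{D+\ell}{\ell}$ *nodes* $z_j\in C\cap S$, chosen so that
$$\sup_{C\cap S}|R|\le q\max_j|R(z_j)|\quad\text{for all polynomials }R\text{ of degree at most }\ell.\tag{4.1}$$
To obtain them, take a basis $(R_i)$ of the restrictions of these polynomials to $C\cap S$ and maximize $|\det(R_i(z_j))|$. By Cramer's rule, the resulting Lagrange basis is bounded by one on $C\cap S$.

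Let $\Lambda=\log(2Mn)$. To *sample* $\mathcal P$ is to query each node of each cell $C\in\mathcal P$ exactly $\lceil\Lambda r_C^{-2\alpha}\rceil$ times. This takes at most $2q\Lambda W(\mathcal P)$ queries, where
$$W(\mathcal P)=\sum_{C\in\mathcal P}r_C^{-2\alpha}$$
is the *weight* of $\mathcal P$. A function *fits* the sample if it is within $r_C^\alpha$ of the empirical mean at each node of each cell $C$. The difference of two fitting functions in $\mathcal H$ belongs to
$$\mathcal D(\mathcal P)=\{g-g':\ g,g'\in\mathcal H,\ |g-g'|\le2r_C^\alpha\text{ at the nodes of every }C\in\mathcal P\}.$$

### 4.3 Overall description of our algorithm

The algorithm looks for partitions on which estimation errors cannot seriously distort the comparison of two classifiers.

**Definition 4.2.** A partition $\mathcal P$ is a *$\theta$-certificate* for $(g,\epsilon)$ if
$$|\langle h,\pi-\pi'\rangle|\le\theta\big(\mathcal E_g(\pi)+\mathcal E_g(\pi')+\epsilon\big)\quad\text{for all }h\in\mathcal D(\mathcal P)\text{ and }\pi,\pi'\in\Pi.$$

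A fine enough uniform partition is a certificate, by Lemma A.2. Only finitely many partitions have weight below a given bound, so a certificate of least weight exists.

> **Algorithm 1.** Input: budget $n$. Start from any $g_0\in\mathcal H$. For $t=0,1,\dots$:
>
> 1. Let $\mathcal P_t$ be a $\frac18$-certificate for $(g_t,2^{-t})$ of least weight.
> 2. If the remaining budget does not suffice to sample $\mathcal P_t$, stop. Otherwise sample it.
> 3. Let $g_{t+1}\in\mathcal H$ fit this sample. If there is no such function, stop.
>
> Output: a minimizer $\hat\pi$ of $\langle g_t,\cdot\rangle$ over $\Pi$, where $t$ is the round at which the algorithm stops.

### 4.4 Analysis of our algorithm

**Which labels are good for an instance?** Under quotas, they are the labels that are cheapest after a price adjustment.

**Lemma 4.3 (prices).** There is a continuous function $\psi$ on $\mathcal Y$ such that, with
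$$\phi(x)=\min_y\big(f(x;y)-\psi(y)\big),\qquad\Delta(x,y)=f(x;y)-\phi(x)-\psi(y)\ge0,$$
we have
$$\langle\Delta,\pi\rangle\le\mathcal E_f(\pi)\quad\text{for all }\pi\in\Pi.\tag{4.2}$$

We call any such $\psi$ a *system of prices* and $\Delta$ its *reduced cost*. We write $y^*(x)$ for a measurable choice of a zero of $\Delta(x,\cdot)$.

**Why not maintain sets of candidate labels?** That would require confidence bounds on the prices, which are unstable. Suppose that for each $y<M$ some instance is split between labels $y$ and $y+1$. Then $\psi(M)-\psi(1)$ is a sum of $M-1$ cost differences, so errors of size $\gamma$ in the costs can move it by an amount of order $M\gamma$.

Algorithm 1 never discards a label and never needs accurate prices. It only maintains the property that $\mathcal E_{g_t}$ and $\mathcal E_f$ agree up to a factor of two and an additive $2^{-t}$.

**How many queries does it use?** Up to constants, each round costs no more than a certificate designed with full knowledge of $f$. Let $W_f(\epsilon)$ be the least weight of a $\frac1{24}$-certificate for $(f,\epsilon)$.

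**Proposition 4.4.** With probability at least $1-1/n$, Algorithm 1 satisfies $\mathcal E_f(\hat\pi)\le2^{-T}$ for every integer $T\ge0$ such that
$$2q\Lambda\sum_{t<T}W_f(2^{-t})\le n.\tag{4.3}$$
In particular, suppose that $W_f(\epsilon)\le K\epsilon^{-b}$ for all $\epsilon\le1$, with $b>0$. Then $\mathcal E_f(\hat\pi)\le K'(\Lambda/n)^{1/b}$ with the same probability, where $K'$ depends only on $K,b,q$.

### 4.5 Theoretical results

#### 4.5.1 Assumptions

Each upper bound uses one of three assumptions. Let $J(z)=\nabla^2_{xy}f(z)$, a $d\times p$ matrix.

**Assumption 4.5 (rank $k$).** We have $\alpha>2$, and at every $z\in\mathcal Z$ at least $k$ singular values of $J(z)$ are at least $\lambda>0$.

This assumption does not involve $\mu$ or $\mathcal Q$. It allows every instance to have several optimal labels.

**Assumption 4.6 (twist and bounded density).** We have $\alpha>2$, the measure $\mu$ has a density bounded by $\mu_{\max}$, and for some $\lambda>0$,
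$$\|\nabla_xf(x;y)-\nabla_xf(x;y')\|\ge\lambda\|y-y'\|\quad\text{for all }x,y,y'.$$

This is a quantitative form of the twist condition of optimal transport. Letting $y'\to y$ shows that it implies Assumption 4.5 with $k=p$. The optimal classifier may be discontinuous, and the density need not be bounded below.

**Assumption 4.7 (margin after prices).** The labels are unstructured and $\alpha\le1$. Every cell satisfies $\mu(C)=0$ or $\mu(C)\ge\mu_{\min}r_C^d$. For some system of prices, the gap $\Delta'(x)$ between the two smallest of the $M$ numbers $f(x;y)-\psi(y)$ satisfies
$$\mu(\Delta'\le t)\le\tau+C_\beta t^\beta\quad\text{for all }t>0,$$
where $\tau\in[0,1]$ and $0\le\alpha\beta\le d$.

Without quotas one may take $\psi=0$. The last condition is then the second half of the refined margin assumption of Ndjia Njike and Siebert (2023).

#### 4.5.2 Specific choice of certificates

Lemma A.2 provides a constant $B\ge1$ such that every $h\in\mathcal D(\mathcal P)$ satisfies $|h|\le Br_C^\alpha$ on $C\cap S$, for all $C\in\mathcal P$. Put $A=96B$.

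Given a continuous function $G\ge0$ and $\gamma\in(0,1]$, build $\mathcal P(G,\gamma)$ from the root by splitting a cell $C$ whenever
$$Ar_C^\alpha>\gamma+\min_CG.$$
Every leaf satisfies the reverse inequality, so
$$|h|\le\frac{\gamma+G}{96}\ \text{ on }S,\quad\text{for all }h\in\mathcal D(\mathcal P(G,\gamma)).\tag{4.4}$$
We bound $W_f$ by taking $G=\Delta$ or $G=\Delta'$.

#### 4.5.3 Rates of convergence

Below, $K$ depends only on $\alpha,L$, the dimensions, and the constants $\lambda,\mu_{\max},\mu_{\min},\beta,C_\beta$ of the assumption in force. In particular, it does not depend on $\mathcal Q$, $M$ or $\tau$.

**Theorem 4.8 (costs of rank $k$).** Under Assumption 4.5, for all $\mu$, $\mathcal Q$ and $S$, Algorithm 1 satisfies, with probability at least $1-1/n$,
$$\mathcal E_f(\hat\pi)\le K\left(\frac{\log n}{n}\right)^{\frac{\alpha}{2\alpha+d+p-k}}.$$
A passive learner achieves the same bound with $d+p$ in place of $d+p-k$.

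When $k=p$, this is the rate for estimating a single smooth function on $\mathcal X$. It holds for any number of available labels, and only those labels need be queried.

**Theorem 4.9 (twisted costs).** Under Assumption 4.6, for all $\mathcal Q$ and for $S=\mathcal Z$, Algorithm 1 satisfies, with probability at least $1-1/n$,
$$\mathcal E_f(\hat\pi)\le K\left(\frac{\log n}{n}\right)^{\frac{2(\alpha-1)}{2\alpha+d}}.$$
A passive learner achieves the same bound with $d+p$ in place of $d$.

If the assumption and its constants are known, Step 1 can be made explicit in both theorems. Choose each $g_t$ to satisfy the assumption, and use the partition of Section 4.5.2 for the reduced cost of $g_t$. Our proofs, applied to $g_t$, show that this is a certificate with the required weight. Each round then fits a cost, solves for its prices, and refines where its reduced cost is small.

**Corollary 4.10 (generic costs).** Let $\alpha\ge3$, and let $1\le k\le\min(d,p)$ satisfy $(d-k+1)(p-k+1)>d+p$. For every $\alpha$-Hölder function $f$ and almost every matrix $\Theta$, the cost $f(x;y)+x^\top\Theta y$ satisfies Assumption 4.5 for some $\lambda>0$. Hence Theorem 4.8 applies to an open and dense set of $\alpha$-Hölder costs with values in $(0,1)$.

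The effective dimension $d+p-k$ of a generic cost is therefore at most $d+\lfloor\sqrt{2d}\rfloor$ when $p=d$. It is at most $d+1$ when $d\ge3p-3$.

**Theorem 4.11 (unstructured labels under quotas).** Under Assumption 4.7, Algorithm 1 satisfies, with probability at least $1-1/n$,
$$\mathcal E_f(\hat\pi)\le K\left[\left(\frac\Lambda n\right)^{\frac{\alpha(\beta+1)}{2\alpha+d-\alpha\beta}}+\tau\left(\frac{\tau\Lambda}n\right)^{\frac{\alpha}{2\alpha+d}}\right].$$

For $\tau\le(\Lambda/n)^{\alpha\beta/(2\alpha+d-\alpha\beta)}$, this is the rate that Ndjia Njike and Siebert (2023) obtain without quotas. For larger $\tau$ their rate is faster, under an additional margin condition that we do not assume.

#### 4.5.4 Lower bounds

**Theorem 4.12.** Let $\alpha>2$, $L>0$, $d\ge\max(p,2)$ and $0\le k\le p$. Put $D_*=d+p-k$ for active learners and $D_*=d+p$ for passive learners. There are $\lambda_0,c,n_0>0$ such that the following statements hold for $\lambda\le\lambda_0$, $n\ge n_0$ and each type of learner.

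(i) There are finitely supported $\mu$ and $\nu$, depending on $n$ and on the type of learner, such that
$$\inf_{\hat\pi}\sup_f\ \mathbb E\,\mathcal E_f(\hat\pi)\ge c\,n^{-\frac{\alpha}{2\alpha+D_*}},$$
where $f\in\mathcal H$ ranges over the costs satisfying Assumption 4.5. This holds both for $\mathcal Q=\{\nu\}$ and for $\mathcal Q$ equal to the set of all probabilities on the support of $\nu$.

(ii) Let $k=p$, let $\mu$ be uniform, and let $\mathcal Q$ contain the uniform measure. Then
$$\inf_{\hat\pi}\sup_f\ \mathbb E\,\mathcal E_f(\hat\pi)\ge c\,n^{-\frac{2(\alpha-1)}{2\alpha+D_*}},$$
where $f\in\mathcal H$ ranges over the costs satisfying Assumption 4.6.

Both bounds hold with Bernoulli costs.

Since $\mathcal E_f\le1$, Theorems 4.8 and 4.9 also hold in expectation. All four of their exponents are therefore optimal.

With exact quotas the roles of $x$ and $y$ are symmetric, so (i) then extends to all $d,p$ with $\max(d,p)\ge2$ and all $k\le\min(d,p)$. Some restriction is necessary. If $d=p=k=1$, the optimal plan is monotone and only the sign of $J$ has to be learned.

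## 5 Conclusion and perspectives

When the learner chooses the label as well as the instance, the gain of active learning is the rank of the mixed Hessian of the cost. It needs no margin assumption and is not reduced by quotas. Ties can slow the rate, by changing the numerator of the exponent from $2(\alpha-1)$ to $\alpha$, but they leave the reduction in dimension intact.

Our upper and lower bounds differ by logarithmic factors. The algorithm uses $\alpha$, $L$ and $\mu$, and we make no claim about its running time. The exact effective dimension of a generic cost remains open, since Corollary 4.10 gives only an upper bound.

## A Missing proofs

Section A.2 analyses the algorithm. Sections A.3 and A.4 prove the upper bounds, and Section A.5 proves the lower bounds.

### A.1 Notations

We write $a\lesssim b$ if $a\le Kb$, with $K$ as in Section 4.5.3. Sums over $r$ run over the dyadic sides $r\le1$. We put $\epsilon_t=2^{-t}$, and $e_i$ denotes a coordinate vector.

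Every leaf other than the root is a child of a split cell. Thus, if $s_r$ cells of side $r$ are split in building $\mathcal P$,
$$W(\mathcal P)\lesssim1+\sum_rs_r\,r^{-2\alpha}.\tag{A.1}$$

### A.2 Proofs of Lemma 4.3 and Proposition 4.4

*Proof of Lemma 4.3.* We use Kantorovich duality for continuous costs on compact metric spaces (Santambrogio, 2015, Chapter 1). It states that the least cost of a coupling of $\mu$ and $\nu$ is the maximum, over continuous $\psi$, of
$$\Gamma(\psi,\nu)=\int\min_y\big(f(x;y)-\psi(y)\big)\,d\mu(x)+\int\psi\,d\nu.$$
Moreover, the maximum is attained at a function satisfying $|\psi(y)-\psi(y')|\le\max_x|f(x;y)-f(x;y')|$.

The functions with this property that vanish at a fixed label form a convex compact set $\Psi$. The functional $\Gamma$ is continuous, concave in $\psi$ and affine in $\nu$, and $\mathcal Q$ is convex and compact. Sion's minimax theorem therefore gives
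$$v(f)=\min_{\mathcal Q}\max_\Psi\Gamma=\max_\Psi\min_{\mathcal Q}\Gamma.$$
Take $\psi$ attaining the last maximum. If $\pi\in\Pi$ has second marginal $\nu$, then $\langle\Delta,\pi\rangle=\langle f,\pi\rangle-\Gamma(\psi,\nu)\le\mathcal E_f(\pi)$. ∎

Let $E$ be the event that $f$ fits every sample drawn by the algorithm.

**Lemma A.1.** $\mathbb P(E)\ge1-1/n$.

*Proof.* There are at most $n$ batches of repeated queries, and the node and size of each are determined by the past. By the Hoeffding–Azuma inequality, a given batch mean deviates by more than $r_C^\alpha$ in a given coordinate with probability at most $2e^{-2\Lambda}$. A union bound gives $\mathbb P(E^c)\le2Mne^{-2\Lambda}\le1/n$. ∎

**Lemma A.2 (error in a cell).** There is $B=B(\alpha,L,D)\ge1$ such that $|h(z)|\le Br_C^\alpha$ for all $h\in\mathcal D(\mathcal P)$, $C\in\mathcal P$ and $z\in C\cap S$. If $S=\mathcal Z$, then every partial derivative of $h$ of order $j\le\ell$ is bounded on $C$ by $Br_C^{\alpha-j}$.

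*Proof.* Let $R$ be the Taylor polynomial of $h$ at $z$, of degree $\ell$. Then $|h-R|\lesssim r_C^\alpha$ on $C$. Hence $|R|\lesssim r_C^\alpha$ at the nodes, and by (4.1) on all of $C\cap S$. Since $h(z)=R(z)$, the first claim follows.

If $S=\mathcal Z$, the bound on $R$ holds on $C$. Rescale $C$ to the unit cube and use the equivalence of norms on polynomials of degree at most $\ell$. This bounds the derivatives of $R$ at $z$, which equal those of $h$. ∎

**Lemma A.3 (comparison of excess costs).** On $E$, every $g_t$ computed by the algorithm satisfies, on all of $\Pi$,
$$\mathcal E_{g_t}\le2\mathcal E_f+\epsilon_t\qquad\text{and}\qquad\mathcal E_f\le2\mathcal E_{g_t}+\epsilon_t.$$

*Proof.* The case $t=0$ holds because excess costs lie in $[0,1]$. Assume the claim for $t$. On $E$, the function $h=g_{t+1}-f$ belongs to $\mathcal D(\mathcal P_t)$. Since $\mathcal P_t$ is a $\frac18$-certificate for $(g_t,\epsilon_t)$,
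$$|\langle h,\pi-\pi'\rangle|\le\tfrac14\mathcal E_f(\pi)+\tfrac14\mathcal E_f(\pi')+\tfrac38\epsilon_t.$$
Taking $\pi'$ optimal for $f$ gives
$$\mathcal E_{g_{t+1}}(\pi)\ge\langle g_{t+1},\pi-\pi'\rangle\ge\tfrac34\mathcal E_f(\pi)-\tfrac38\epsilon_t,$$
so $\mathcal E_f\le\frac43\mathcal E_{g_{t+1}}+\epsilon_{t+1}$. Taking $\pi'$ optimal for $g_{t+1}$ gives
$$\mathcal E_{g_{t+1}}(\pi)=\mathcal E_f(\pi)-\mathcal E_f(\pi')+\langle h,\pi-\pi'\rangle\le\tfrac54\mathcal E_f(\pi)+\epsilon_{t+1}.\qquad∎$$

*Proof of Proposition 4.4.* On $E$, Step 3 never fails. By Lemma A.3, every $\frac1{24}$-certificate for $(f,\epsilon_t)$ is a $\frac18$-certificate for $(g_t,\epsilon_t)$. Hence $W(\mathcal P_t)\le W_f(\epsilon_t)$.

Under (4.3), the algorithm therefore stops at some round $t\ge T$. Since $\mathcal E_{g_t}(\hat\pi)=0$, Lemma A.3 gives $\mathcal E_f(\hat\pi)\le2^{-T}$. For the last claim, take the largest $T$ satisfying (4.3). Then $n<2q\Lambda K\sum_{t\le T}2^{tb}$, which bounds $2^{-T}$ as stated. ∎

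### A.3 Proofs of Theorems 4.8 and 4.9 and of Corollary 4.10

**Lemma A.4 (number of nearly optimal cells).** Under Assumption 4.5, the number of cells of side $r$ that meet $\{\Delta\le Ar^2\}$ is $\lesssim r^{-(D-k)}$.

*Proof.* We may assume $k\ge1$. Since $\alpha>2$, there is a dyadic $r_0\gtrsim1$ such that $J$ varies by at most $\lambda/2$ on every cell of side $r_0$. It suffices to treat $r\le r_0$ and to count inside one such cell $C_0$. Let $J_0$ be a value of $J$ on $C_0$.

Take $z=(x,y)$ and $z'=(x',y')$ in $C_0$, and put $\zeta=z'-z$. Since $\Delta\ge0$,
$$\Delta(z)+\Delta(z')\ge\Delta(x,y)+\Delta(x',y')-\Delta(x,y')-\Delta(x',y).$$
The terms $\phi$ and $\psi$ cancel on the right. What remains is $(x'-x)^\top\tilde J(y'-y)$, where $\tilde J$ is an average of values of $J$ on $C_0$. Therefore
$$\Delta(z)+\Delta(z')\ge(x'-x)^\top J_0(y'-y)-\tfrac\lambda4\|\zeta\|^2.$$
The first term on the right is a quadratic form in $\zeta$. Its nonzero eigenvalues are $\pm\frac12$ times the nonzero singular values of $J_0$. Let $V$ be spanned by $k$ orthonormal eigenvectors with eigenvalues at least $\lambda/2$, and decompose $\zeta=\zeta_V+\zeta_\perp$ orthogonally. Then
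$$\Delta(z)+\Delta(z')\ge\tfrac\lambda4\|\zeta_V\|^2-\big(\tfrac12\|J_0\|+\tfrac\lambda4\big)\|\zeta_\perp\|^2.$$

Thus two points of $C_0\cap\{\Delta\le Ar^2\}$ with $\|\zeta_\perp\|\le r$ are at distance $\lesssim r$. Cover the projection of $C_0$ on $V^\perp$ by $\lesssim r^{-(D-k)}$ sets of diameter at most $r$. The part of $C_0\cap\{\Delta\le Ar^2\}$ above each set has diameter $\lesssim r$, so it meets a bounded number of cells of side $r$. ∎

A cell of side $r$ that is split in building $\mathcal P(\Delta,\gamma)$ has $Ar^\alpha>\gamma$. It also meets $\{\Delta\le Ar^2\}$, because $r^\alpha\le r^2$. By (A.1) and Lemma A.4,
$$W(\mathcal P(\Delta,\gamma))\lesssim1+\sum_{r:\,Ar^\alpha>\gamma}r^{-(2\alpha+D-k)}\lesssim\gamma^{-(2\alpha+D-k)/\alpha}.\tag{A.2}$$

*Proof of Theorem 4.8.* By (4.4) and (4.2), every $h\in\mathcal D(\mathcal P(\Delta,\epsilon))$ satisfies
$$|\langle h,\pi-\pi'\rangle|\le\tfrac1{96}\big(2\epsilon+\mathcal E_f(\pi)+\mathcal E_f(\pi')\big).$$
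So $\mathcal P(\Delta,\epsilon)$ is a $\frac1{24}$-certificate for $(f,\epsilon)$. The active bound follows from (A.2) and Proposition 4.4.

The passive learner samples the finest uniform partition with $2q\Lambda W(\mathcal P)\le n$. If there is none, the bound is trivial. Otherwise its side is $r\lesssim(\Lambda/n)^{1/(2\alpha+D)}$. The learner takes a fitting $g\in\mathcal H$ and outputs a classifier $\hat\pi$ optimal for $g$. As in Lemma A.1, $f-g\in\mathcal D(\mathcal P)$ with probability at least $1-1/n$. If $\pi^*$ is optimal for $f$, then
$$\mathcal E_f(\hat\pi)\le\langle f-g,\hat\pi-\pi^*\rangle,\tag{A.3}$$
and the right side is at most $2Br^\alpha$. ∎

**Lemma A.5 (good classifiers are close to $y^*$).** Under Assumption 4.6, every $\pi\in\Pi$ satisfies
$$\int\|y-y^*(x)\|\,d\pi\lesssim\sqrt{\mathcal E_f(\pi)}.$$

*Proof.* Let $0<s\le1/4$ and $x\in\mathcal X_s=[s,1-s]^d$. For every $y$, the definition of $\phi$ and Taylor's formula give
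$$\phi(x\pm se_i)\le f(x\pm se_i;y)-\psi(y)\le\phi(x)+\Delta(x,y)\pm s\,\partial_{x_i}f(x;y)+\tfrac L2s^2.$$
Add this inequality for $y$, with either sign, to the one for $y^*(x)$ with the opposite sign. We obtain
$$s\,|\partial_{x_i}f(x;y)-\partial_{x_i}f(x;y^*(x))|\le\Delta(x,y)+w_i(x),$$
where
$$w_i(x)=2\phi(x)-\phi(x+se_i)-\phi(x-se_i)+Ls^2.$$
Taking $y=y^*(x)$ shows that $w_i\ge0$.

On a line in direction $e_i$, put $a(t)=\phi(t+s)-\phi(t)$. The function $\phi$ is $L$-Lipschitz on this line, so $|a|\le Ls$ and
$$\int_s^{1-s}\big(a(t-s)-a(t)\big)\,dt=\int_0^sa-\int_{1-2s}^{1-s}a\le2Ls^2.$$
Since $w_i\ge0$, it follows that $\int_{\mathcal X_s}w_i\,d\mu\le3L\mu_{\max}s^2$.

Now sum over $i$, and use the twist inequality, (4.2), and $\mu(\mathcal X\setminus\mathcal X_s)\le2d\mu_{\max}s$. This gives
$$\int\|y-y^*(x)\|\,d\pi\lesssim s+\mathcal E_f(\pi)/s.$$
Take $s=\sqrt{\mathcal E_f(\pi)}/4$, or let $s\to0$ if $\mathcal E_f(\pi)=0$. ∎

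*Proof of Theorem 4.9.* Let $0<\rho\le1$ and $h\in\mathcal D(\mathcal P(\Delta,\rho^\alpha))$. Put $z=(x,y)$, $z^*=(x,y^*(x))$ and $s=\|y-y^*(x)\|$. We claim that
$$|h(z)-h(z^*)|\le K_1\rho^{\alpha-1}s+\Delta(z)/96\quad\text{with }K_1\lesssim1.\tag{A.4}$$

If $s>\rho$, then (4.4) bounds the left side by $(2\rho^\alpha+\Delta(z))/96$, which suffices. Suppose that $s\le\rho$. Since $\Delta(z^*)=0$, a leaf containing $z^*$ has side at most $\rho$. Lemma A.2 and Taylor's formula at $z^*$ then give
$$|h(z)-h(z^*)|\lesssim\sum_{j=1}^\ell\rho^{\alpha-j}s^j+s^\alpha\lesssim\rho^{\alpha-1}s.$$
This proves (A.4).

Integrate (A.4), and apply Lemma A.5, (4.2) and the inequality of arithmetic and geometric means. For some $K_2\lesssim1$ and all $\pi\in\Pi$,
$$\Big|\langle h,\pi\rangle-\int h(x;y^*(x))\,d\mu\Big|\le\tfrac1{24}\mathcal E_f(\pi)+K_2\rho^{2\alpha-2}.$$
The subtracted integral does not depend on $\pi$. So the partition is a $\frac1{24}$-certificate for $(f,\epsilon)$ whenever $48K_2\rho^{2\alpha-2}\le\epsilon$. By (A.2) with $k=p$,
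$$W_f(\epsilon)\lesssim\epsilon^{-(2\alpha+d)/(2\alpha-2)},$$
and Proposition 4.4 gives the active bound.

For the passive learner of the previous proof, Lemma A.2 gives $\|\nabla_y(f-g)\|\lesssim r^{\alpha-1}$ everywhere. By (A.3) and Lemma A.5, applied to $\hat\pi$ and $\pi^*$, we get $\mathcal E_f(\hat\pi)\lesssim r^{\alpha-1}\sqrt{\mathcal E_f(\hat\pi)}$. Hence $\mathcal E_f(\hat\pi)\lesssim r^{2\alpha-2}$. ∎

*Proof of Corollary 4.10.* The $d\times p$ matrices of rank $j$ form a manifold of dimension $dp-(d-j)(p-j)$. Since $\alpha\ge3$, the map $J$ is Lipschitz. Therefore the set
$$\{N-J(z):\ \operatorname{rank}N<k,\ z\in\mathcal Z\}$$
has Hausdorff dimension at most $dp-(d-k+1)(p-k+1)+d+p<dp$, and is Lebesgue null.

For $\Theta$ outside this set, $J+\Theta$ has rank at least $k$ everywhere. By compactness, its $k$-th singular value is bounded below. Taking $\Theta$ small gives density, and continuity of singular values gives openness. ∎

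### A.4 Proof of Theorem 4.11

Put $m(\gamma)=\tau+\gamma^\beta$ and $c_1=\max(1,C_\beta)$. Build $\mathcal P(\Delta',\gamma)$, but never split a cell of mass zero. Then (4.4) still holds for $\mu$-almost every $x$.

For $y\ne y^*(x)$ we have $\Delta(x,y)\ge\Delta'(x)$, so
$$|h(x;y)-h(x;y^*(x))|\le\frac{\gamma+\Delta'(x)}{48}\le\frac{2\Delta(x,y)+\gamma\mathbf 1\{\Delta'(x)\le\gamma\}}{48}.$$
Integrating against $\pi$ and $\pi'$ shows that the partition is a $\frac1{24}$-certificate for $(f,c_1\gamma m(\gamma))$.

The function $\Delta'$ is $\alpha$-Hölder with constant $2L$, whatever the prices. Hence $\Delta'\lesssim r^\alpha$ throughout any split cell of side $r$. Each such cell has mass at least $\mu_{\min}r^d$, and each point lies in at most $2^d$ of them. So $s_r\lesssim(\tau+r^{\alpha\beta})r^{-d}$, and (A.1) gives
$$W_f\big(c_1\gamma m(\gamma)\big)\lesssim m(\gamma)\gamma^{-2-d/\alpha}.$$

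Define $\gamma_t\in(0,1]$ by $c_1\gamma_tm(\gamma_t)=2^{-t}$. Then $\gamma_{t+1}\le2^{-1/(1+\beta)}\gamma_t$. Since $m(\gamma)\gamma^{-d/\alpha}$ is nonincreasing, the above bounds at $\gamma=\gamma_t$ grow at least geometrically in $t$. The largest $T$ satisfying (4.3) therefore obeys
$$n\lesssim\Lambda\,m(\gamma_T)\gamma_T^{-2-d/\alpha}.$$

If $\tau\le\gamma_T^\beta$, then $\gamma_T\lesssim(\Lambda/n)^{\alpha/(2\alpha+d-\alpha\beta)}$ and $2^{-T}\lesssim\gamma_T^{1+\beta}$. Otherwise $\gamma_T\lesssim(\tau\Lambda/n)^{\alpha/(2\alpha+d)}$ and $2^{-T}\lesssim\tau\gamma_T$. Proposition 4.4 concludes the proof. ∎

### A.5 Proof of Theorem 4.12

We hide small random bumps along a surface of dimension $D-k$ on which a base cost is minimal. The surface can be translated without changing $\mu$ or $\mathcal Q$, so a passive learner cannot concentrate its queries there.

For a vector $w$, let $Pw$ denote its first $k$ coordinates. Put $\delta=1/36$, and fix $\kappa\in(0,1/8]$ such that
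$$4d\kappa+8(\kappa^2+20d^2\kappa)\le\delta.\tag{A.5}$$

**1. Construction of the family of costs.**

Let $\zeta$ be smooth, compactly supported in $(0,1)^d$, and equal to one on $[\kappa/2,1-\kappa/2]^d$. For each $j\le k$, pick $j'\ne j$ and set
$$V_j=\partial_{j'}(\zeta x_{j'})\,e_j-\partial_j(\zeta x_{j'})\,e_{j'}.$$
This field is divergence free and equals $e_j$ on that cube.

For $a\in\mathbb R^k$, let $\Phi_a$ be the time-one flow of $\sum_ja_jV_j$. It preserves Lebesgue measure on $\mathcal X$. Choose $a_0\in(0,\kappa/2]$ such that $\|\nabla\Phi_a-I\|\le1/4$ whenever $\|a\|\le a_0$. For these $a$, we have $\Phi_a(x)=x+(a,0)$ on $[\kappa,1-\kappa]^d$. The base cost is
$$F_a(x,y)=\tfrac12\|P\Phi_a(x)-Py\|^2.$$

Let $r\le\kappa$ with $1/r$ an integer, and take $a\in r\mathbb Z^k$ with $\|a\|\le a_0$. Divide $\mathcal X$ and $\mathcal Y$ into disjoint boxes $X_i$ and $Y_j$ of side $r$, with centres $x^i$ and $y^j$.

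Call $X_i$ *inner* if it lies in $[\kappa,1-\kappa]^d$. The other boxes have total volume at most $4d\kappa$. Call $(i,j)$ *aligned* if $X_i$ is inner and $Py^j=Px^i+a$. Each inner box is aligned with exactly $m=r^{k-p}$ label boxes. Each label box is aligned with at most $r^{k-d}$ instance boxes.

Let $\chi$ be smooth with values in $[0,1]$, compactly supported in $(-\frac12,\frac12)^D$, and equal to one on $[-\frac14,\frac14]^D$. Define
$$b_{ij}(x,y)=r^\alpha\chi(u,w)\,u_2(w_1-u_1),\qquad u=\frac{x-x^i}r,\quad w=\frac{y-y^j}r.$$
For each inner box, draw $\sigma_i\in\{0,1,-1\}$ with probabilities $\frac12,\frac14,\frac14$, and draw $j_i$ uniformly among the aligned indices. All draws are independent. Set
$$F=F_a+\sum_i\sigma_ib_{ij_i},\qquad f=\tfrac12+c_0F.$$
A query at $z$ returns an independent Bernoulli variable with mean $f(z)$.

**2. Proof of the smoothness, rank and twist conditions.**

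The bumps have disjoint supports, and their derivatives of order $s\le\ell+1$ are $O(r^{\alpha-s})$. So the Hölder norm of their sum is bounded uniformly in $r$. The derivatives of $F_a$ are bounded uniformly in $a$. For a small constant $c_0$, therefore, $f$ belongs to $\mathcal H$ and takes values in $[\frac14,\frac34]$.

Let $I_k$ be the $d\times p$ matrix with $k$ leading ones on its diagonal and zeros elsewhere. The mixed Hessian of $F_a$ is $-(\nabla\Phi_a)^\top I_k$, and that of the bumps is $O(r^{\alpha-2})$. For small $r$, the mixed Hessian of $F$ is thus within $1/2$ of $-I_k$.

This gives Assumption 4.5 with $\lambda_0=c_0/2$. When $k=p$, integrating along the segment from $y$ to $y'$ also gives the twist inequality.

**3. Reduction to two properties.**

Put $\eta=r^\alpha$ in case (i) and $\eta=r^{2\alpha-2}$ in case (ii). In Steps 4 and 5 we choose $\mu$ and $\mathcal Q$ independently of $a$. For each aligned pair we also construct a function $\xi_{ij}$ on $\Pi$, independent of the random draws, with $|\xi_{ij}|\lesssim\eta r^d$. They satisfy, for a constant $c_2>0$,
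$$\langle F,\pi\rangle\ge v(F_a)+\sum_i\sigma_i\xi_{ij_i}(\pi)\quad\text{for all }\pi\in\Pi,\tag{A.6}$$
$$\mathbb E\,v(F)\le v(F_a)-c_2\eta.\tag{A.7}$$
We first deduce the theorem from these properties.

Fix a learner and a shift $a$. Let $N_{ij}$ be the number of queries in $X_i\times Y_j$, and let $N(a)$ be the sum of $\mathbb EN_{ij}$ over aligned pairs. Consider the joint law of the draws for boxes other than $X_i$, the learner's randomness, and the answers. Denote it by $\mathbb P_i^0$ given $\sigma_i=0$, and by $\mathbb P_{ij}^\pm$ given $(\sigma_i,j_i)=(\pm1,j)$.

Under these laws the mean costs differ only on $X_i\times Y_j$, and there by $O(r^\alpha)$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_i^0\,\|\,\mathbb P_{ij}^\pm)\lesssim r^{2\alpha}\,\mathbb E_i^0N_{ij}\le2r^{2\alpha}\,\mathbb EN_{ij},$$
where the last step uses $\mathbb P(\sigma_i=0)=\frac12$. By Pinsker's inequality and the triangle inequality, the total variation distance between $\mathbb P_{ij}^+$ and $\mathbb P_{ij}^-$ is $\lesssim r^\alpha\sqrt{\mathbb EN_{ij}}$.

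There are at most $mr^{-d}$ aligned pairs, and $r^d/m=r^{D-k}$. The Cauchy–Schwarz inequality therefore gives
$$\begin{aligned}\Big|\mathbb E\sum_i\sigma_i\xi_{ij_i}(\hat\pi)\Big|&=\frac1{4m}\Big|\sum_{(i,j)}(\mathbb E_{ij}^+-\mathbb E_{ij}^-)\,\xi_{ij}(\hat\pi)\Big|\\&\lesssim\frac{\eta\,r^{d+\alpha}}m\sum_{(i,j)}\sqrt{\mathbb EN_{ij}}\ \le\ \eta\sqrt{r^{2\alpha+D-k}N(a)}.\end{aligned}$$
Combining this with (A.6) and (A.7), we get, for a constant $K_3$,
$$\mathbb E\,\mathcal E_f(\hat\pi)\ge c_0\eta\Big(c_2-K_3\sqrt{r^{2\alpha+D-k}N(a)}\Big).$$

For an active learner, take $a=0$ and use $N(0)\le n$. For a passive learner, the law of the queries does not depend on $a$. Each pair $(i,j)$ is aligned for at most one shift, and there are $\gtrsim r^{-k}$ admissible shifts. So some shift has $N(a)\lesssim nr^k$.

In both cases, the quantity under the square root is $\lesssim nr^{2\alpha+D_*}$. Take $1/r=\lceil(K_4n)^{1/(2\alpha+D_*)}\rceil$ with $K_4$ large. Then $\mathbb E\,\mathcal E_f(\hat\pi)\gtrsim\eta$, which is the claim.

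**4. Proof of (A.6) and (A.7) in case (i).**

Let $\mu$ be uniform on the atoms $x^i\pm\kappa re_2$, over all instance boxes. Let $\nu$ be uniform on the atoms $y^j\pm\kappa re_1$. Then (A.6) holds with $\xi_{ij}(\pi)=\langle b_{ij},\pi\rangle$, and $|\xi_{ij}|\le r^{\alpha+d}$.

Consider atoms $x=x^i+s\kappa re_2$ and $y=y^j+s'\kappa re_1$, with $s,s'\in\{-1,1\}$.

- If $(i,j)$ is aligned, then $b_{ij}(x,y)=ss'\kappa^2r^\alpha$.
- Since $Pe_1\perp Pe_2$, the cost $F_a(x,y)$ takes one and the same value on all aligned pairs of atoms. This value is at most $\kappa^2r^2$.
- If $X_i$ is inner and $(i,j)$ is not aligned, then $F_a(x,y)\ge\frac12(r-2\kappa r)^2\ge r^2/8$.

*No quotas.* For an atom of an inner box, every aligned label atom minimizes $F_a$. When $\sigma_i\ne0$, choose the atom of $Y_{j_i}$ with $s'=-\sigma_is$. This saves $\kappa^2r^\alpha$ on a set of expected mass at least $(1-\delta)/2$, which proves (A.7).

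*Exact quotas.* We show that enough of these savings remain feasible.

First we bound $v(F_a)$. Let $U$ be uniform on $\mathcal X$. The vector $U'$ of the first $p$ coordinates of $\Phi_a(U)$ is uniform on $\mathcal Y$. Move $U$ and $U'$ to uniformly chosen atoms of their boxes, which couples $\mu$ and $\nu$. If $U$ is in an inner box, the resulting pair is almost surely aligned. Otherwise its cost is at most $5dr^2$. Hence
$$v(F_a)\le(\kappa^2+20d^2\kappa)r^2.$$
Let $\pi_0$ be optimal for $F_a$, and let $\pi_1$ be its restriction to aligned pairs, with marginals $\mu_1\le\mu$ and $\nu_1\le\nu$. By the third point above and (A.5), $\pi_1$ has mass at least $1-\delta$.

Next we select the savings. A label box has the mass of $N=r^{p-d}$ instance boxes, and $N$ is a positive integer. Let $Z_j$ count the boxes with $\sigma_i\ne0$ and $j_i=j$, and select $\min(N,Z_j)$ of them. Send each atom of a selected box to the atom of $Y_j$ with $s'=-\sigma_is$. The two atoms of a box go to different label atoms. So this defines a measure $\omega$ with marginals at most $\mu$ and $\nu$, and with total mass $|\omega|=r^d\sum_j\min(N,Z_j)$.

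The variable $Z_j$ is binomial with mean at most $N/2$, so $\mathbb E[Z_j(Z_j-1)]\le\frac N2\mathbb EZ_j$. For integers $Z\ge0$ we have $\min(N,Z)\ge Z-Z(Z-1)/(2N)$. Therefore
$$\mathbb E|\omega|\ge\tfrac34r^d\sum_j\mathbb EZ_j\ge\tfrac38(1-\delta)\ge\tfrac13.$$

Now we insert most of $\omega$ into an optimal plan for $F_a$. Put
$$\omega'(x,y)=\omega(x,y)\,\frac{\mu_1(x)}{\mu(x)}\,\frac{\nu_1(y)}{\nu(y)}.$$
Then $\omega'\le\omega$, $|\omega-\omega'|\le2\delta$, and the marginals of $\omega'$ are at most $\mu_1$ and $\nu_1$.

The aligned pairs of atoms form disjoint complete bipartite graphs, indexed by $Py^j$. In each graph, the parts of $\mu_1$ and $\nu_1$ left unused by $\omega'$ have equal mass. Couple them arbitrarily, and add $\omega'$ and $\pi_0-\pi_1$. The result is a plan $\pi\in\Pi$ with $\pi\ge\omega'$. Since $F_a$ is constant on aligned pairs, $\langle F_a,\pi\rangle=v(F_a)$.

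Finally we evaluate the bumps under $\pi$. Their sum equals $-\kappa^2r^\alpha$ on the support of $\omega$, and is at most $\kappa^2r^\alpha$ at every pair of atoms. At any pair where it is nonzero, $\omega$ uses the whole mass of one of the two atoms: either the instance box was selected, or its label box is full. The measure $\pi-\omega'$ thus gives such pairs mass at most $2|\omega-\omega'|\le4\delta$. Consequently,
$$v(F)\le\langle F,\pi\rangle\le v(F_a)-\kappa^2r^\alpha\big(|\omega|-6\delta\big).$$
Taking expectations gives (A.7) with $c_2=\kappa^2/6$.

**5. Proof of (A.6) and (A.7) in case (ii).**

Here $k=p$ and $m=1$. The map $P\Phi_a$ sends $\mu$ to the uniform measure, so $v(F_a)=0$.

On an aligned pair of boxes, $r(w_1-u_1)$ is the first coordinate of $y-P\Phi_a(x)$. Hence $|b_{ij}|\le r^{\alpha-1}\sqrt{2F_a}$. Put $t=\langle b_{ij},\pi\rangle$ and $t_0=2\eta r^d$. By the Cauchy–Schwarz inequality,
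$$\int_{X_i\times\mathcal Y}F_a\,d\pi\ge t^2/t_0.$$
Let $\xi_{ij}(\pi)$ be $t$ truncated to $[-t_0,t_0]$. Since $t^2/t_0\ge|t-\xi_{ij}(\pi)|$, we have
$$t^2/t_0+\sigma_it\ge\sigma_i\xi_{ij}(\pi).$$
Summing over inner boxes, and using $F=F_a\ge0$ on the others, gives (A.6).

For (A.7), put $\vartheta=r^{\alpha-2}/4$. In each inner box, rotate the ball $\{\|u\|\le1/4\}$ by the angle $\sigma_i\vartheta$ in the plane $(u_1,u_2)$. Leave all other points fixed, and then apply $P\Phi_a$. The rotations preserve Lebesgue measure, so this classifier belongs to $\Pi$.

Its cost $F$ vanishes outside the rotated balls. On a ball with $\sigma_i\ne0$ we have $\chi=1$ and
$$w_1-u_1=(\cos\vartheta-1)u_1-\sigma_iu_2\sin\vartheta,\qquad F_a\le\tfrac12r^2\vartheta^2(u_1^2+u_2^2).$$
Let $c_3=\int_{\|u\|\le1/4}u_2^2\,du$. The term in $u_1u_2$ integrates to zero, and $\sin\vartheta\ge\vartheta/2$. So the ball contributes at most
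$$c_3r^d\big(r^2\vartheta^2-r^\alpha\sin\vartheta\big)\le-c_3r^d\eta/16.$$
The expected number of such balls is at least $(1-\delta)r^{-d}/2$. This proves (A.7) and completes the proof of Theorem 4.12. ∎
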